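# Approximate Robust $H_\infty$ Synthesis for Multivariable Interval Systems Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the complexity of designing one linear controller, of unrestricted order, for a multivariable system with parametric uncertainties. The problem is to decide, up to a given tolerance, whether a given worst-case $H_\infty$ level is achievable. The weights are assumed to have full rank. The problem is solvable in polynomial space for bounded semialgebraic families of strictly proper plants, and it is PSPACE-hard already for an interval state matrix and two outputs. If the data are polynomially scaled, the interval problem is $\Sigma_2^p$-complete. An example shows that the controller may need exponential order.

## 1 Introduction

Kharitonov's theorem [1] and the Edge Theorem of Bartlett, Hollot and Huang [2] reduce the stability of a family of polynomials to that of a small subfamily. Kokame and Mori [3] obtained such a reduction for interval polynomial matrices. Wang, Wang, Zhang and Yu [4] obtained one for polynomial matrices with independent polytopic entries: one entry in each row and column runs over an edge, and the others stay at vertices. These results serve to check a controller that is already given. Even this task is NP-hard for interval matrices [5].

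Much less is known about finding the controller. Rantzer and Megretski [6] showed that the design problem is convex for rank-one uncertainty. For general multivariable systems one uses local methods such as $D$–$K$ iteration [7], or bilinear matrix inequalities, which are NP-hard [8]. Most complexity results on synthesis fix the controller order; see [9]. In particular, static output feedback was recently shown to be NP-hard [10, 11, 12] and complete for the existential theory of the reals [13]. With the order free, Blondel and Gevers [14] proved that simultaneous stabilization of three plants has no rational criterion, which leaves open the cost of an approximate answer. To our knowledge, no matching upper and lower bounds were known for robust synthesis with free order.

In this paper we give such bounds for the systems

$$\dot x=Ax+Bu+d_x,\qquad y=Cx+d_y,\qquad P=(A,B,C)\in\mathcal P, \tag{1}$$

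with $n$ states, $m$ inputs and $p$ outputs. The performance measure is the worst-case $H_\infty$ norm from $(d_x,d_y)$ to $(x,u)$, with weights of full rank. Theorem 1 decides in polynomial space, up to a tolerance, whether a given level is achievable. This is possible although the controller may be too large to store. Theorem 2 gives the matching lower bound for the interval pencil $sI-A$, a special case of the families in [4]. Theorem 3 treats polynomially scaled data.

Several ingredients are borrowed. The view of design as a pointwise constraint on an analytic function is Helton's [15]. Local expansions on dyadic squares are familiar from the fast multipole method [16]. Encoding a computation by a continuous path goes back to Reif [17]. Liu [13] uses a $2\times2$ determinant to multiply static gains, and we use one to multiply transfer functions.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm of a list of entries. Constants in $O(\cdot)$ are absolute. We use the variables

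$$z=\frac{1-s}{1+s},\qquad w=\frac{1+z}{2}=\frac1{s+1}.$$

The closed right half plane, with $\infty$, becomes the disc $\overline{\mathbb D}=\{|z|\le1\}$. A function is *real* if $f(\bar z)=\overline{f(z)}$.

**Definition 1** A controller $u=Ky$ is a real, proper, finite-dimensional, linear time-invariant system of any order. It stabilizes $\mathcal P$ if the closed-loop state matrix is Hurwitz for every $P\in\mathcal P$. Let $T_{P,K}$ be the transfer matrix from $(d_x,d_y)$ to $(x,u)$. Let $W_1,W_2$ be constant rational matrices, of full row rank and full column rank respectively. Put

$$J(K)=\sup_{P\in\mathcal P}\|W_2T_{P,K}W_1\|_\infty,\qquad \gamma^*=\inf_KJ(K),$$

where $J(K)=\infty$ if $K$ does not stabilize $\mathcal P$.

**Definition 2** An instance of SYNTHESIS consists of:

- a nonempty family $\mathcal P$, described by an existential formula over the reals, with rational coefficients and with powers written as products;
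- the weights $W_1,W_2$ and a rational level $\gamma>0$;
- an integer $H\ge2$, called the *scale*.

It is promised that $H$ bounds $n,m,p,\gamma$, the norms of $A,B,C$ on $\mathcal P$, and the norms of the weights and their pseudoinverses. The answer must be *yes* if $\gamma^*<\gamma$ and *no* if $\gamma^*>\gamma+1/H$. Otherwise either answer is allowed.

Interval families, polytopes and finite lists of plants are all covered. Numbers are written in binary unless stated otherwise. As usual for a promise problem, membership in a class means that some language in the class gives all the required answers.

**Definition 3** For $z\in\mathbb C$ and $V=(X,Y)\in\mathbb C^{p\times p}\times\mathbb C^{m\times p}$, put

$$M=\begin{pmatrix}I-w(I+A)&-wBY\\-C&X\end{pmatrix},\qquad
S=W_2\begin{pmatrix}I&0\\0&Y\end{pmatrix}M^{-1}\begin{pmatrix}wI&0\\0&I\end{pmatrix}W_1 .$$

The triple $(P,z,V)$ is *$(\rho,g)$-admissible* if $M$ is invertible, $|z|,|V|,\|M^{-1}\|\le\rho$, and $\|S\|\le g$.

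**Lemma 1** (Canny [18]; Savitch [19]) Existential sentences over the reals can be decided in polynomial space. Nondeterministic polynomial space equals PSPACE.

**Lemma 2** There are numbers $\rho=H^{O(1)}$ and $\eta=H^{-O(1)}$ with the following properties.

(a) If $J(K)\le\gamma$ for some $K$, there is a real function $V$, holomorphic on $\overline{\mathbb D}$, such that $(P,z,V(z))$ is $(\rho,\gamma)$-admissible for all $P\in\mathcal P$ and $z\in\overline{\mathbb D}$.

(b) Suppose $V=(X,Y)$ is a real polynomial in $z$, and $(P,z,V(z))$ is $(\rho',g)$-admissible for all such $P,z$. Then $K=YX^{-1}$ is a controller of order at most $p\deg V$, and $J(K)\le g$.

(c) Suppose $P\in\mathcal P$, $\rho\le\rho'\le4\rho$, and $(P,z,V)$ is $(\rho',g)$-admissible. Then every triple within distance $\eta$ of it is $(2\rho',g+\frac1{4H})$-admissible.

Proof: Let $K=YX^{-1}$ be a right coprime factorization over the proper stable rational functions. Note that $I-w(I+A)=w(sI-A)$, so

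$$\det M=w^n\det(sI-A)\,\det\big(I-C(sI-A)^{-1}BK\big)\det X .$$

Take a minimal realization of $K$, of order $n_K$. Up to a unit, the right side is $w^{n+n_K}$ times the closed-loop characteristic polynomial. Hence the loop is stable exactly when $M$ is invertible on $\overline{\mathbb D}$. Writing $y=X\xi$ and $u=Y\xi$ in (1) gives $S=W_2T_{P,K}W_1$.

(a) Choose a normalized factorization [20], so that $X^*X+Y^*Y=I$ on $|z|=1$. The rank conditions give $\|T_{P,K}\|_\infty\le H^3$. If $M(x,\xi)=(a,b)$, substitution shows that

$$(x-a,\;Y\xi)=T_{P,K}\big((I+A)a,\;b+Ca\big).$$

On $|z|=1$ we also have $|\xi|=|(X\xi,Y\xi)|=|(b+Cx,Y\xi)|$. Thus $\|M^{-1}\|\le H^{O(1)}$ on the circle. The maximum principle extends the bounds on $V$, $M^{-1}$ and $S$ to the disc.

(b) At $z=-1$, invertibility of $M$ gives that of $X$, so $K$ is proper. It also shows that $X$ and $Y$ have no common null vector on $\overline{\mathbb D}$, so they are coprime. The first paragraph now applies. The McMillan degree of $YX^{-1}$ is at most the sum of the column degrees of $\binom XY$.

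(c) The perturbation changes $M$ by at most $H^{O(1)}\eta$. By the Neumann series, the same holds for $M^{-1}$ and $S$ once $\eta$ is a sufficiently small power of $H$. ∎

The next lemma decides whether an analytic function with prescribed pointwise constraints exists, without storing the function.

**Lemma 3** Let $\mathcal S\subset\mathbb C\times\mathbb C^d$ be invariant under conjugation, with its complement given by an existential formula. Let $\rho\ge1\ge\eta>0$ be rational. There is an algorithm, using space polynomial in $d$ and the length of these data, with the following properties.

(a) It accepts if there is a real holomorphic $f$ on $|z|<1$, with $|f|\le\rho$, such that $(z,v)\in\mathcal S$ whenever $|z|<1$ and $|v-f(z)|\le\eta$.

(b) If it accepts, it prints a polynomial $f\in\mathbb Q[z]^d$ such that $(z,f(z))$ is within $\eta$ of $\mathcal S$ for all $z\in\overline{\mathbb D}$. The degree of $f$, and the numerators and denominators of its coefficients, are at most $(2d\rho/\eta)^{O(1)}$.

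The output tape is not counted as space.

Proof: Let $\Omega=2^h$ be the least power of two with $\Omega\ge16/\eta$. Put $\delta=\eta/(200\rho\Omega^3)$. In the $s$-plane, tile the rectangle $R=[1/\Omega,\Omega]\times[-\Omega,\Omega]$ by the squares

$$[2^k,2^{k+1}]\times[j2^k,(j+1)2^k],\qquad -h\le k<h,\quad -2^{h-k}\le j<2^{h-k}.$$

Their perimeters sum to $16h\Omega\le8\Omega^2$. A horizontal line meets at most $4h$ of them.

*Labels.* Let $D$ be the least integer with $(2\rho+4d)2^{-D}\le\delta^2/2$. A label of the square $Q$ with center $c$ is a polynomial

$$f_Q(s)=\sum_{l<D}a_l\Big(\frac{s-c}{\operatorname{Re}c}\Big)^l,\qquad a_l\in(2^{-D}\mathbb Z[\mathrm i])^d,\quad |a_l|\le2\rho .$$

On $Q$ we have $|s-c|\le\frac12\operatorname{Re}c$. Hence $|f_Q|\le4\rho$ and $|f_Q'|\le8\rho\Omega$ there. Call a labelling *consistent* if mirror-image squares have conjugate labels, and

$$(z(s),f_Q(s))\in\mathcal S\ \text{ on }Q,\qquad |f_Q-f_{Q'}|\le\delta^2\ \text{ on }Q\cap Q' \tag{2}$$

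for all $Q,Q'$. The algorithm accepts exactly when a consistent labelling exists.

*Space.* Move a horizontal line through the heights $0,1/\Omega,2/\Omega,\dots,\Omega$. Guess the label of a square in the upper half plane when the line first meets it, and forget the label when the line leaves it. At each height check (2) for the squares on the line. At height $0$ these include the mirror images.

Two touching squares in the upper half plane meet a common line, so every condition is checked, directly or by symmetry. Only $4h$ labels are stored at a time. Each check is a universal sentence of polynomial length. By Lemma 1, polynomial space suffices.

*Proof of (a).* As a function of $s$, $f$ is holomorphic and bounded by $\rho$ on $|s-c|<\operatorname{Re}c$. Its Taylor coefficients in $(s-c)/\operatorname{Re}c$ therefore have norm at most $\rho$. Truncating and rounding gives a label within $\delta^2/2\le\eta$ of $f$ on $Q$. Do this in the upper half plane and reflect. The labelling is consistent.

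*Proof of (b).* Given a consistent labelling, define in the interior of $R$

$$g(s)=\frac1{2\pi \mathrm i}\oint_{\partial R}\frac{f_{Q(\zeta)}(\zeta)}{\zeta-s}\,d\zeta ,$$

where $Q(\zeta)$ is the square containing $\zeta$. This function is holomorphic and real. At distance at least $1/(2\Omega)$ from $\partial R$, it satisfies $|g|\le8\rho\Omega^2$ and $|g'|\le16\rho\Omega^3$.

Let $s\in Q$ be at distance at least $\delta$ from $\partial Q$. The Cauchy integrals of all the labels around their own squares sum to $f_Q(s)$. In this sum the outer boundary contributes $g(s)$, and each inner segment occurs twice, with opposite orientations. By (2),

$$|f_Q(s)-g(s)|\le\frac{8\Omega^2\delta^2}{2\pi\delta}\le2\Omega^2\delta .$$

Every point of $Q$ is within $2\delta$ of such a point. So for all $s\in Q$ at distance at least $1/\Omega$ from $\partial R$,

$$|f_Q(s)-g(s)|\le2\Omega^2\delta+2\delta(16\rho\Omega^3+8\rho\Omega)\le\eta/4. \tag{3}$$

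Put $r=(\Omega-2)/(\Omega+2)$, so that $1-r\le\eta/4$. The disc $|z|\le r$ corresponds to the disc with diameter $[2/\Omega,\Omega/2]$ in the $s$-plane, where (3) holds. Let $f_0(z)=g(s(rz))$. For $z\in\overline{\mathbb D}$, the point $(z,f_0(z))$ is within $\eta/2$ of a point $(rz,f_Q(s(rz)))\in\mathcal S$.

The disc with diameter $[3/(2\Omega),2\Omega/3]$ stays at distance at least $1/(2\Omega)$ from $\partial R$. It follows that $f_0$ is holomorphic and bounded by $8\rho\Omega^2$ on $|z|\le1+1/\Omega$. A rounded Taylor polynomial $f$ of the stated size is therefore within $\eta/2$ of $f_0$ on $\overline{\mathbb D}$.

It remains to print $f$. At each height of the sweep, choose the lexicographically first new labels from which the sweep can be completed. This is a polynomial-space test, so any label of this one labelling can be recomputed when needed. Each Taylor coefficient of $f_0$ is a double Cauchy integral. Its integrand is piecewise Lipschitz, with bounds and number of pieces $(2d\rho/\eta)^{O(1)}$. Riemann sums with $(2d\rho/\eta)^{O(1)}$ terms give the required accuracy, and they can be accumulated in polynomial space. ∎

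## 3 Main Results

**Theorem 1** SYNTHESIS is in PSPACE. When the answer is yes, the algorithm can print, in polynomial space, a fraction $K=YX^{-1}$ of order $H^{O(1)}$ with $J(K)\le\gamma+\frac1{2H}$.

Proof: Take $\rho,\eta$ from Lemma 2. Let $\mathcal S$ be the set of $(z,V)$ for which $(P,z,V)$ is $(2\rho,g)$-admissible for all $P\in\mathcal P$, where $g=\gamma+\frac1{4H}$. It is invariant under conjugation.

A point is outside $\mathcal S$ exactly when $|z|>2\rho$, or $|V|>2\rho$, or there are $P\in\mathcal P$ and vectors $a,b$ satisfying one of the following:

- $|a|>2\rho|Ma|$;
- $Ma=\operatorname{diag}(wI,I)W_1b$ and $|W_2\operatorname{diag}(I,Y)a|>g|b|$.

This is an existential formula of polynomial length. Run the algorithm of Lemma 3.

If $\gamma^*<\gamma$, it accepts, by Lemma 2(a),(c) and Lemma 3(a). If it accepts, it prints a polynomial $V$ of degree $H^{O(1)}$. By Lemma 2(c),

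$$(P,z,V(z))\ \text{ is }\ \big(4\rho,\gamma+\tfrac1{2H}\big)\text{-admissible for all }P\in\mathcal P,\ z\in\overline{\mathbb D}. \tag{4}$$

Lemma 2(b) gives the controller. In particular, the algorithm rejects if $\gamma^*>\gamma+1/H$. ∎

**Remark:** Suppose $\gamma^*<\infty$. Doubling $\gamma$ until the answer is yes, and then bisecting, computes $\gamma^*$ to accuracy $\varepsilon$. The space is polynomial in the input length, $\log(2+\gamma^*)$ and $\log(1/\varepsilon)$. The time is therefore singly exponential, whereas a direct search over the controllers of Theorem 1 is doubly exponential.

## 4 Interval Model

We now take $B,C$ fixed and let the entries of $A$ range independently over rational intervals. We construct plants with two outputs whose stabilizing controllers must nearly solve a given system of quadratic equations. Throughout, $e_1=(1,0)$ and $e_2=(0,1)$.

**Definition 4** A *lag network* is an acyclic block diagram made of lags $w=1/(s+1)$, adders, rational gains and uncertain gains in $[0,1]$. Each uncertain gain occurs once, is fed by the output of one lag, and feeds the input of one lag only.

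With the lag outputs as states, each uncertain gain is a single entry of the state matrix. Every polynomial in $w$ with rational coefficients is realized by a lag network.

**Definition 5** A *test* is a pair of rows $\hat a,\hat b$ of length $2+m$, realized by lag networks. For an $m\times2$ controller $K$, put

$$a=w^4\hat a\binom IK,\qquad b=w^4\hat b\binom IK,\qquad k=w^4\cdot(\text{first row of }K).$$

We specify a test by giving $(a,b)$.

**Lemma 4** From tests $(a_i,b_i)$, $i=1,\dots,N$, one can construct an interval family with two outputs and additional parameters $\theta,\varphi,\psi\in[0,1]^N$ as follows.

(a) For a controller with state matrix $A_K$, the closed-loop characteristic polynomial is $(s+1)^n\det(sI-A_K)\det Z$, where

$$Z=\begin{pmatrix}e_1+fk+\sum\theta_i(a_i-b_i)+\sum\varphi_ib_i\\ e_2+gk+\sum\varphi_ib_i\end{pmatrix}. \tag{5}$$

Here $f,g$ depend only on $\theta,\varphi,\psi$, vanish when $\psi=0$, and have modulus at most $2N^2$.

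(b) Call a vertex *selected* if $\theta_i=\varphi_i=\psi_i=1$ for one $i$ and all other coordinates vanish. There $Z$ has the rows $e_1+k+a_i$ and $e_2+b_i$. At every other vertex, $f\le0$.

(c) Suppose $K$ stabilizes the family. Then $K$ is stable. At a vertex with at most three nonzero coordinates, $\Delta=\det Z$ is positive on $-1\le z\le1$, and

$$|\Delta(z)|\le\Big(\frac{1+|z|}{1-|z|}\Big)^6\Delta(0),\qquad |z|<1. \tag{6}$$

Proof: (a) Regard $e=(y,u)$ as an external signal, and form the lag network

$$\begin{aligned}
\xi_0&=wu_1,&\xi_i&=w\psi_i\xi_0,\qquad \chi=\textstyle\sum_{i=1}^N\xi_i,\\
\mu_i&=w\big(2\xi_i-\chi+w^2(\hat a_i-\hat b_i)e\big),\quad&\mu_i'&=w\big(2\xi_i-\chi+w^2\hat b_ie\big),\\
\mu&=w\textstyle\sum\theta_i\mu_i,&\mu'&=w\big(\textstyle\sum\varphi_i\mu_i'-w\chi\big),
\end{aligned}$$

with outputs $-\mu-\mu'$ and $-\mu'$. It has a realization $(A_0,[B_y\ B],C)$ with $A_0+I$ nilpotent and $B_y,B,C$ fixed. Set $y$ equal to the output. This gives (1) with the interval matrix $A=A_0+B_yC$.

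The usual return-difference identity gives (a), with $Z=I-C(sI-A_0)^{-1}(B_y+BK)$. Reading $Z$ off the network gives (5), where, with $\Psi=\sum\psi_i$,

$$f=\sum_i(\theta_i+\varphi_i)(2\psi_i-\Psi)-\Psi,\qquad g=\sum_i\varphi_i(2\psi_i-\Psi)-\Psi .$$

We can also write $f=\sum_i\psi_if_i$, where

$$f_i=\theta_i+\varphi_i-1-\sum_{j\ne i}(\theta_j+\varphi_j).$$

The bounds on $f$ and $g$ follow.

(b) At a selected vertex $f=1$ and $g=0$. At any vertex, $f_i\le0$ unless $\theta$ and $\varphi$ both equal the $i$th unit vector. In that case $f_i=1$ and $f_j=-3$ for $j\ne i$. So $f>0$ only at selected vertices.

(c) At the origin $Z=I$, so $A_K$ is Hurwitz. As in [4], the determinant is affine in each uncertain entry. Hence the ratio of its values at two adjacent vertices avoids $(-\infty,0]$ on $\overline{\mathbb D}$, since otherwise the edge between them would contain an unstable loop.

Add the principal logarithms of these ratios along at most three edges from the origin. This gives a holomorphic $\log\Delta$, real on $[-1,1]$, with imaginary part in $(-3\pi,3\pi)$. Then $\Delta^{1/6}$ has positive real part, and the Schwarz lemma gives (6). ∎

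**Definition 6** A *quadratic system of scale $H\ge32$* in unknowns $v_1,\dots,v_\nu$, $\nu\ge1$, has two parts.

- A list of equations $\ell_1\ell_2=\ell_3$. The $\ell$'s are affine in $v$, with coefficients in $\mathbb Q[z]$ of degree at most two. We call $\ell_1\ell_2-\ell_3$ a *residual*.
- One uncertain form
$$\ell_*=\ell^{(0)}(v)+\sum_{\kappa\ge1} q'_\kappa\Big(\ell^{(\kappa)}(v)+\sum_jc_{\kappa j}q_j\Big),\qquad q_j,q'_\kappa\in[0,1],$$
where the $\ell^{(\kappa)}$ are affine and all coefficients are rational constants.

The numbers of unknowns, equations and parameters, and the moduli of all rational coefficients, are at most $H$. We put $r=1-1/H$.

**Lemma 5** There is an absolute integer constant $c$ with the following property. A quadratic system of scale $H$ can be converted, in time polynomial in its length and $\log H$, into an interval family with two outputs whose dimensions and norms are at most $H^c$. With identity weights, this family satisfies (a) and (b).

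(a) Suppose real polynomials $v_j$ satisfy $|v_j|\le H$ on $\overline{\mathbb D}$. Suppose also that on $\overline{\mathbb D}$ all residuals have modulus at most $H^{-c}$, and $|\ell_*|\le1$ for all $q,q'$. Then $\gamma^*<H^c$.

(b) Suppose $K$ stabilizes the family. Then $K$ is stable, and there are entries $v_1,\dots,v_\nu$ of $K$ and a number $\Xi\ge H$ such that

$$|v_j|\le\Xi,\qquad|\ell_1\ell_2-\ell_3|\le\Xi^{-10}\qquad\text{on }|z|\le r .$$

Moreover, $\ell_*\le1+10/H$ at $z=r$, for all $q,q'$.

Proof: Let $\sigma=H^{-c_1}$, $\tau=H^{-c_2}$ and $\Theta=H^{c_3}$. The absolute integers $c_1<c_2<c_3<c$ will be chosen in this order. Put $\lambda=\sigma w^4$.

Take $m=2\nu+1$. Denote the rows of $K$ after the first by $U_1,\dots,U_\nu,U_1',\dots,U_\nu'$, and put $U_0=e_1$, $U_0'=e_2$. For $\ell=\alpha_0+\sum\alpha_jv_j$, put $U_\ell=\sum_{j\ge0}\alpha_jU_j$ and $U'_\ell=\sum_{j\ge0}\alpha_jU_j'$. Write $e_1+k=(t,t')$. Apply Lemma 4 to the following tests, taking both signs wherever $\pm$ appears.

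| Type | $a$ | $b$ | Range |
|---|---|---|---|
| 0 | $Hw^4(\tau e_1-e_1-k)$ | $0$ | one test |
| 1 | $\pm\lambda U_j'$ | $0$ | each unknown |
| 2 | $\pm(\lambda^2U_j+\lambda U_j')$ | $\lambda e_1$ | each unknown |
| 3 | $\pm(\lambda^2U_j-\lambda U_j')$ | $-\lambda e_1$ | each unknown |
| 4 | $\pm(\lambda^3U_{\ell_3}+\lambda U'_{\ell_2})$ | $\lambda^2U_{\ell_1}$ | each equation |
| 5 | $-\tau rw^8U_{\ell_*}$ | $0$ | one test |

Types 0–4 need only polynomials in $w$. For type 5, let $s_\kappa$ be the combination of $y_1$ and the inputs that equals $U_{\ell^{(\kappa)}}y$ when $u=Ky$. Form

$$\zeta=wy_1,\qquad \zeta_j=wq_j\zeta,\qquad \zeta_\kappa'=w\Big(w^2s_\kappa+\sum_jc_{\kappa j}\zeta_j\Big),\qquad \zeta'=w\sum_\kappa q_\kappa'\zeta_\kappa' .$$

Then $-\tau r(\zeta'+w^4s_0)$ is the required signal $\hat ae$. The whole network has polynomial size, gains $H^{O(1)}$ and depth $O(1)$.

*Proof of (a).* Take $U_j=(v_j,0)$, $U_j'=(0,v_j)$, $t'=0$, and

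$$t=1-(1-\tau)\vartheta,\qquad \vartheta=\frac{\Theta}{s+\Theta}\Big(\frac{\Theta^2}{s+\Theta^2}\Big)^3 .$$

Since $\vartheta/w^4$ is proper, stable and bounded by $\Theta^7$, this defines a stable controller with $\|K\|_\infty\le H^{O(1)}$. On the right half plane,

$$|\vartheta|\le1,\qquad|1-\vartheta|\le\frac{4|s|}\Theta,\qquad\Big|\vartheta-\frac\Theta{s+\Theta}\Big|\le\frac3\Theta .$$

Consequently

$$\operatorname{Re}t\ge\tau,\qquad|w(t-\tau)|\le4/\Theta,\qquad\operatorname{Re}\vartheta\ge-3/\Theta. \tag{7}$$

Fix $q,q'$. All entries of the $a_i,b_i$ are at most $H^{O(1)}\sigma$, with an exponent independent of $c_1,c_2,c_3$. At a vertex that is not selected, (5) and $f\le0$ give

$$\operatorname{Re}\det Z\ge1+|f|(1-\tau)\operatorname{Re}\vartheta-H^{O(1)}\sigma\ge\tfrac12 ,$$

provided $c_1$ is large enough. This fixes $c_1$.

At a selected vertex, $\det Z-t$ is:

- of modulus at most $4H/\Theta$ for type 0;
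- zero for types 1–3;
- $\pm\lambda^3(\ell_3-\ell_1\ell_2)$ for type 4;
- of modulus at most $\tau r$ for type 5.

Choose $c_3$ and $c$ so that $4H/\Theta$ and $H^{-c}$ are at most $\tau/2$. Then (7) gives $\operatorname{Re}\det Z\ge\tau/H$ on $\overline{\mathbb D}$ at every vertex. A multi-affine function on a box takes its values in the convex hull of its vertex values [21]. So the bound holds on the whole box, and $K$ stabilizes the family.

Bounded depth gives $\|(sI-A_0)^{-1}\|\le H^{O(1)}$ on the right half plane. Also $\|Z^{-1}\|=\|Z\|/|\det Z|\le H^{O(1)}$. The closed-loop signals satisfy

$$Z\,Cx=C(sI-A_0)^{-1}(d_x+BKd_y),\qquad u=K(Cx+d_y),$$

$$x=(sI-A_0)^{-1}(B_yCx+Bu+d_x).$$

Hence $J(K)<H^c$ if $c$ is large enough.

*Proof of (b).* In this part, $\alpha\lesssim\beta$ means $|\alpha|\le H^{c'}\beta$ on $|z|\le r$, where $c'$ depends on $c_1$ only. Thus $1/\lambda\lesssim1$.

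If $F+G$ and $F-G$ are two determinants covered by Lemma 4(c), then adding their bounds gives

$$F(0)>0,\qquad |G(z)|\le(2H)^6F(0)\quad\text{for }|z|\le r. \tag{8}$$

The selected vertices of a pair of tests $(\pm a,b)$ have this form. Writing $a=(a^1,a^2)$ and $b=(b^1,b^2)$, we have

$$F=t(1+b^2)-t'b^1,\qquad G=a^1(1+b^2)-a^2b^1 ,$$

where the superscripts denote components.

Type 0 gives $t+Hw^4(\tau-t)>0$ on $[-1,1]$. At $z=0$ this implies $t(0)<2\tau$. For types 1, 2, 3 the functions $F$ are $t$, $t-\lambda t'$ and $t+\lambda t'$. They are positive at $0$. Hence each has $F(0)<4\tau$, and $t'(0)\lesssim\tau$. By (8),

$$\lambda U_{j1}'\lesssim\tau,\qquad \lambda^2(U_{j1}-U_{j2}')\pm(\lambda U_{j1}'-\lambda^3U_{j2})\lesssim\tau .$$

Put $v_j=U_{j1}$. It follows that

$$U_j-(v_j,0)\lesssim\tau,\qquad U_j'-(0,v_j)\lesssim\tau. \tag{9}$$

Next take the vertices at which only $\theta_i$ is nonzero, for the two tests $i$ of type 2 belonging to $v_j$. By (5), their determinants are $1-\lambda\pm(\lambda^2v_j+\lambda U_{j1}')$. So (8) gives $v_j\lesssim1$.

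For type 4 we now have $F(0)\lesssim\tau$, and hence $G\lesssim\tau$. By (9), $G-\lambda^3(\ell_3-\ell_1\ell_2)\lesssim\tau$. Therefore $\ell_1\ell_2-\ell_3\lesssim\tau$. Let $\Xi=H^{c'}$, where $c'\ge c_1$ is an integer exponent valid for this bound and for the bound on $v_j$. The choice $c_2=11c'$ gives the first assertion.

Finally, at $z=r$ we have $w=1-\frac1{2H}$. Type 0 gives $t<\tau/(1-2/H)$, and type 5 gives $\tau rw^8\ell_*<t$. Thus $\ell_*<1/(1-7/H)\le1+10/H$. ∎

**Definition 7** The *solution graph* of a Boolean formula has the satisfying assignments as vertices. Two are adjacent if they differ in one variable.

**Lemma 6** (a) (Gopalan, Kolaitis, Maneva and Papadimitriou [22]) It is PSPACE-complete to decide whether two given solutions of a 3-CNF formula are connected in its solution graph. For each even $d$, there is a 3-CNF formula in $d$ variables whose solution graph is a path of length greater than $2^{d/2}$.

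(b) (Stockmeyer [23]; Wrathall [24]) Given a 3-CNF formula in two groups of variables $v,q$, it is $\Sigma_2^p$-complete to decide whether some $v$ makes it false for every $q$.

**Theorem 2** SYNTHESIS is PSPACE-complete. It is PSPACE-hard to distinguish $\gamma^*<\gamma$ from $\gamma^*=\infty$, even for an interval matrix $A$, fixed $B,C$, two outputs and identity weights.

Proof: Membership is Theorem 1. For hardness, take a 3-CNF formula in $d$ variables with solutions $\alpha,\beta$. Delete repeated clauses and clauses containing opposite literals, and fill short clauses by repeating a literal. By adding unused variables, we may assume that $d$ exceeds any given absolute constant.

The idea is to make the frequency response of the controller trace a path from $\alpha$ to $\beta$. Put

$$L=2^{3d},\qquad H=2^{4d},\qquad l_i(z)=\frac{\alpha_i(r+z)+\beta_i(r-z)}{2r}.$$

The unknowns are $E_1,\dots,E_{3d}$, then $X_i,Y_i,R_i$ for $i\le d$, and $D_\kappa$ for each clause $\kappa$. Write $E_0=z$ and $E=E_{3d}$. To a positive literal of variable $i$ assign the form $E-X_i$, and to a negative one the form $X_i$. Let $\Lambda_{\kappa1},\Lambda_{\kappa2},\Lambda_{\kappa3}$ be the forms of clause $\kappa$. Take $\ell_*=0$ and the equations

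$$\begin{gathered}
E_{j-1}^2=E_j,\qquad X_i(E-X_i)=Y_i,\qquad Y_iY_j=0\ \ (i\ne j),\\
\Lambda_{\kappa1}\Lambda_{\kappa2}=D_\kappa,\qquad D_\kappa\Lambda_{\kappa3}=0,\qquad 0=X_i-l_iE-H(z^2-r^2)R_i .
\end{gathered} \tag{10}$$

This system has scale $H$ and polynomial length. Apply Lemma 5, and give the resulting instance level and scale $H^c$.

*If the family can be stabilized, then $\alpha$ and $\beta$ are connected.* Take the functions given by Lemma 5(b). By induction, $|E_j-z^{2^j}|\le4^j\Xi^{-10}$ on $|z|\le r$. Since $r^L\ge1-2^{-d}$, we get $|E|\ge\frac12$ on $|z|=r$.

Put $\xi_i(\omega)=(X_i/E)(re^{\mathrm i\omega})$ for $0\le\omega\le\pi$. By (10), the quantities

$$\xi_i(1-\xi_i)\xi_j(1-\xi_j)\ \ (i\ne j),\qquad \frac{\Lambda_{\kappa1}\Lambda_{\kappa2}\Lambda_{\kappa3}}{E^3},\qquad \xi_i(0)-\alpha_i,\qquad \xi_i(\pi)-\beta_i$$

all have modulus at most $64\,\Xi^{-9}<4^{-4}$. Define

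$$\mathcal B(\omega)=\big\{b\in\{0,1\}^d:\ |\xi_i(\omega)-(1-b_i)|>\tfrac14\text{ for all }i\big\}. \tag{11}$$

This set is nonempty. Both values of $b_i$ are allowed only if $|\xi_i(1-\xi_i)|>4^{-2}$, which can happen for at most one $i$. If some $b\in\mathcal B(\omega)$ violated clause $\kappa$, each $\Lambda_{\kappa j}/E$ would exceed $\frac14$ in modulus, which is impossible. So $\mathcal B(\omega)$ is a vertex or an edge of the solution graph.

Each condition $b\in\mathcal B(\omega)$ is open in $\omega$. Hence the component containing $\mathcal B(\omega)$ is constant on $[0,\pi]$. Finally, $\alpha\in\mathcal B(0)$ and $\beta\in\mathcal B(\pi)$.

*If $\alpha$ and $\beta$ are connected, then $\gamma^*<H^c$.* Take a simple path from $\alpha$ to $\beta$. Let $b(\omega)$ run through its at most $2^d$ vertices on equal subintervals of $[0,\pi]$. Extend $b$ to an even $2\pi$-periodic function.

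Let $\xi$ be the convolution of $b$ with the probability density proportional to $\cos^{2L}(\omega/2)$. Then $\xi$ is an even trigonometric polynomial of degree at most $L$, with values in $[0,1]^d$. The mean of $\cos^{2L}(\omega/2)$ is at least $1/(2L+1)$. So the mass of the density outside $|\omega|\le2^{-d}$ is at most

$$\varepsilon=(2L+1)\exp(-2^{d-2}).$$

A window of length $2^{1-d}$ contains at most one jump of $b$. Thus $\xi(\omega)$ is, coordinatewise, within $\varepsilon$ of a point on the path, regarded as a union of edges of the cube. Also $\xi(0),\xi(\pi)$ are within $\varepsilon$ of $\alpha,\beta$.

Put $E_j=z^{2^j}$. Let $X_i$ be the real polynomial, of degree at most $2L$, that equals $z^L\xi_i(\omega)$ at $z=re^{\mathrm i\omega}$. Define $Y_i$ and $D_\kappa$ by their product equations. Let $R_i$ be the quotient in the division of $X_i-l_iE$ by $H(z^2-r^2)$.

On an edge of the path, only one coordinate is not Boolean, and every clause is satisfied by a literal of another variable. Hence $|Y_iY_j|$ and $|D_\kappa\Lambda_{\kappa3}|$ are at most $\varepsilon$ on $|z|=r$.

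The maximum modulus of a polynomial of degree at most $8L$ grows by a factor at most $r^{-8L}\le2$ from $|z|=r$ to $|z|=1$. So on $\overline{\mathbb D}$ these residuals are at most $2\varepsilon$, and $E_j,X_i,Y_i,D_\kappa$ are at most $2$.

The remainder of the division has degree at most one and is at most $\varepsilon$ at $\pm r$. It is therefore at most $3\varepsilon$ on $\overline{\mathbb D}$. Since $H|z^2-r^2|\ge1$ on the unit circle, $|R_i|\le6$. For large $d$ we have $3\varepsilon\le H^{-c}$, so Lemma 5(a) applies. ∎

This reduction uses an exponentially large scale. The next theorem determines what happens without it.

**Theorem 3** For interval families, with the scale $H$ written in unary, SYNTHESIS is $\Sigma_2^p$-complete. Hardness again holds for two outputs, identity weights and the alternatives $\gamma^*<\gamma$, $\gamma^*=\infty$.

Proof: If $\gamma^*<\gamma$, the proof of Theorem 1 gives a polynomial $V$ satisfying (4). Its degree and the heights of its coefficients are $H^{O(1)}$, so it now has polynomial length.

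Guess a polynomial $V$ within these bounds. Require (4) for all $(P,z)$ in a rational grid of mesh $H^{-O(1)}$ in $\mathcal P\times\overline{\mathbb D}$. Each point is checked in polynomial time by exact linear algebra. Since $V$ has Lipschitz constant $H^{O(1)}$, the mesh can be chosen so that Lemma 2(c) extends admissibility to all $(P,z)$, with level $\gamma+\frac3{4H}$. By Lemma 2(b), acceptance implies $\gamma^*<\gamma+1/H$. This proves membership.

For hardness, take a formula as in Lemma 6(b), with $d$ variables and $\Gamma$ clauses. By splitting short clauses on new $q$-variables, we may assume that each clause has three distinct variables.

For each clause and each of its seven satisfying patterns, form an affine function $g_\kappa(v,q)$: the number of the three variables agreeing with the pattern, minus $2$. At Boolean points, $g_\kappa$ equals $1$ if the pattern occurs and lies in $[-2,0]$ otherwise.

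Fix a Boolean $v$. The function $\sum q_\kappa'g_\kappa$ is multi-affine in $(q,q')$. Its minimum on the box is at least $-14\Gamma$. Its maximum is the largest number of clauses that a Boolean $q$ can satisfy. Apply Lemma 5 to

$$v_j^2=v_j,\qquad \ell_*=\frac{14\Gamma+\sum_\kappa q_\kappa'g_\kappa(v,q)}{15\Gamma-1},\qquad H=200(\Gamma+d).$$

If some Boolean $v$ makes the formula false for all $q$, then $0\le\ell_*\le1$ for this constant $v$. Hence $\gamma^*<H^c$.

Conversely, suppose the family can be stabilized. By Lemma 5(b), each $v_j(r)$ is within $2H^{-10}$ of $0$ or $1$. At the rounded vector, for all $q,q'$,

$$\ell_*\le1+\frac{11}H<\frac{15\Gamma}{15\Gamma-1}.$$

So no $q$ satisfies all the clauses. The resulting scale $H^c$ is polynomial in the length of the formula. ∎

**Remark:** Feasibility of linear or bilinear matrix inequalities is an existential problem over the reals, as is static output feedback. By Theorem 2, SYNTHESIS has no polynomial-time reformulation as any of these unless $\exists\mathbb R=\mathrm{PSPACE}$.

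## 5 Example

Take the formula of Lemma 6(a) whose solution graph is a path, with $d$ large, and let $\alpha,\beta$ be the ends of the path. The construction of Theorem 2 gives an interval family with two outputs, $d^{O(1)}$ states and $\gamma^*\le2^{O(d)}$.

Let $K$ be any stabilizing controller, of order $n_K$. Each $X_i/E$ is a ratio of two entries of $K$, so it has degree at most $n_K$. On $|z|=r$, each of the $2d$ equations

$$|X_i/E|=\tfrac14,\qquad|X_i/E-1|=\tfrac14$$

therefore holds identically or at no more than $2n_K$ points. The isolated solutions cut $[0,\pi]$ into at most $4dn_K+1$ open intervals, and the set (11) is constant on each.

By openness, the set at a cutting point is contained in the sets on both sides. So $\alpha$ and $\beta$ are joined by at most $4dn_K+1$ edges, and

$$n_K\ge\frac{2^{d/2}-1}{4d}.$$

Thus every stabilizing controller has order exponential in $d$. Nevertheless, Theorem 1 computes $\gamma^*$ to within $2^{-d}$, and prints a controller that is optimal to that accuracy, in space $d^{O(1)}$.

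## 6 Conclusions

For full-rank weights and a given tolerance, robust $H_\infty$ synthesis with free controller order is PSPACE-complete. The upper bound holds for bounded semialgebraic families of the form (1), and the lower bound holds for interval matrices with two outputs. With polynomially scaled data, the interval problem is $\Sigma_2^p$-complete. The upper bounds do not cover zero tolerance, rank-deficient weights, or stabilization without a prescribed level.
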